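# Generic Initial-Value Privacy of Linear Networks by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the genericity theorem of Wang, Manchester, Trumpf and Shi. The setting is a discrete-time linear network with zero-mean noises whose distribution does not depend on the initial state, observed over a finite horizon by an eavesdropper who also knows some initial values. The theorem states that the intrinsic initial-value privacy of a given node is either preserved for almost all edge weights or lost for almost all edge weights. We express privacy as the solvability of one linear system and eliminate its unknowns one at a time. The proof uses no ranks, determinants or eigenvalues, and its one auxiliary fact, that a nonzero polynomial is nonzero almost everywhere, is proved as well. The rank conditions, the randomized test and the privacy index formulas of the same authors then follow in a few lines each.

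## 1 Introduction

The outputs of a networked system carry information about the initial values of its nodes. If the system is run repeatedly from one initial state, an eavesdropper can average out the noise. A node then stays private only if its initial value can be changed without changing the distribution of the outputs.

Wang, Manchester, Trumpf and Shi [1] call this property intrinsic initial-value privacy, and they allow the eavesdropper to know the initial values on a set of public nodes. Their main structural result, Theorem 3 of [1], says that the graph decides the privacy of each node for almost all edge weights. In contrast with structural controllability [2], one choice of weights need not reveal the answer. Both a private and a non-private configuration can be exceptional.

The proof in [1], like the other arguments known to us, passes through a rank criterion and the generic behaviour of matrix ranks. We show that both can be bypassed. The contents of this paper are as follows.

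- We prove Theorem 3 of [1] in full, for every network with at least one edge, every public set and every finite horizon, under the noise assumptions of [1]. The proof is one induction on the number of unknowns of a linear system. It occupies Appendix A and uses no outside result on control systems or matrices.
- For horizons $T\ge n-1$, where $n$ is the number of nodes, we derive the other theorems and propositions of [1] on intrinsic privacy. The generic constancy of rank becomes a consequence of the argument, rather than an input to it.

For completeness we also prove the differential privacy bound of [1] for Gaussian noise. That proof is standard and no novelty is claimed for it. Theorems and propositions are numbered as in [1].

Section 2 sets up the problem and compares the proof with earlier ones. Section 3 treats general systems, Section 4 treats networks, and Section 5 concludes. The proofs are in the Appendix.

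**Notations.** Let $\mathrm V=\{1,\dots,n\}$, and let $\mathbf e_j$ be the $j$-th unit vector of $\mathbb R^n$. For $\mathrm S\subset\mathrm V$, the matrix $\mathbf E_{\mathrm S}$ has columns $\mathbf e_j$, $j\in\mathrm S$. Semicolons stack blocks vertically. Norms are Euclidean or spectral, and $\sigma_m$ denotes the smallest eigenvalue. "Null" and "almost all" refer to Lebesgue measure.

## 2 Problem Statement

### 2.1 Initial-Value Privacy

Consider the system

$$
\mathbf x_{t+1}=\mathbf A\mathbf x_t+\boldsymbol\nu_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\boldsymbol\omega_t, \tag{1}
$$

with $\mathbf x_t\in\mathbb R^n$ and $\mathbf y_t\in\mathbb R^m$. The noises have zero mean, and their joint distribution does not depend on $\mathbf x_0$. The eavesdropper sees $\mathbf Y_T=[\mathbf y_0;\dots;\mathbf y_T]$. Iterating (1) gives

$$
\mathbf Y_T=\mathbf O_T\mathbf x_0+\mathbf z,\qquad \mathbf O_T=[\mathbf C;\mathbf C\mathbf A;\dots;\mathbf C\mathbf A^T], \tag{2}
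$$

where $\mathbf z$ is a linear function of the noises. We write $\mathbf O=\mathbf O_{n-1}$ for the observability matrix.

Call two initial states *indistinguishable* if they give $\mathbf Y_T$ the same distribution. When densities exist, this is the equality of densities used in [1].

**Definition 1.** The system preserves *intrinsic initial-value privacy* if every initial state is indistinguishable from some other one. It preserves the *intrinsic initial-value privacy of node $i$* with respect to a public set $\mathrm P\subset\mathrm V$ if every $\mathbf x_0$ is indistinguishable from some $\mathbf x_0'$ with $x'_{i,0}\ne x_{i,0}$ and $x'_{j,0}=x_{j,0}$ for all $j\in\mathrm P$. In the latter case we say that node $i$ is *private*.

A *network structure* consists of an interaction graph and a sensing graph. Their edges specify which entries of $\mathbf A$ and $\mathbf C$ may be nonzero. These entries form the *configuration* $\theta\in\mathbb R^q$, where $q\ge1$ is the number of edges. Every entry of $\mathbf O_T$ is a polynomial in $\theta$.

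### 2.2 An Illustrative Example

Lemma 1 in Appendix A shows that node $i$ is private exactly when the system

$$
\mathbf O_T(\theta)\,\boldsymbol\eta=0,\qquad \eta_j=0\ \ (j\in\mathrm P),\qquad \eta_i=1 \tag{3}
$$

has a solution $\boldsymbol\eta\in\mathbb R^n$. The two cases below show how elimination decides this.

**Example 1.** Let $\mathrm P=\emptyset$ and $i=1$.

(a) Take two nodes, $\mathbf A=0$ and $\mathbf C=[c_1,\ c_2]$. Then (3) reduces to $c_1+c_2\eta_2=0$, so node 1 is private whenever the pivot $c_2$ is nonzero. Privacy is lost at the exceptional configurations with $c_2=0\ne c_1$.

(b) Take the three-node network of [1, Example 3], with weights $a_{12},a_{21},a_{23},c_{11},c_{13}$ and $T=2$. Then (3) reduces to

$$
c_{11}+c_{13}\eta_3=0,\qquad c_{11}a_{12}\eta_2=0,\qquad c_{11}a_{12}(a_{21}+a_{23}\eta_3)=0 .
$$

Where the pivots $c_{13}$ and $c_{11}a_{12}$ are nonzero, the first two equations determine $\eta_3$ and $\eta_2$. What remains is the condition $c_{11}a_{12}(c_{13}a_{21}-c_{11}a_{23})=0$. This polynomial is nonzero, so node 1 is private only at exceptional configurations. ∎

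### 2.3 Related Works

In [1], Theorem 3 is proved by first establishing a rank criterion for privacy. The two ranks in that criterion are then studied through the characteristic polynomials of two Gram matrices, and a contradiction argument on sets of positive measure finishes the proof.

The closest earlier statement is due to Lo Iudice, Sorrentino and Garofalo [3, Theorem 1(iii)]. They show that the set of observable nodes is generic when each sensor reads one node and no nodes are public. Their argument uses the Kalman decomposition and the genericity of linear dependencies among the rows of the observability matrix. For $\mathrm P=\emptyset$, privacy is also the failure of functional observability, whose structural version is studied in [4, 5].

The shortest earlier route we know is the usual generic-rank argument, in the form used for network identifiability in [6]. Applied here, it has four steps:

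1. Express privacy through the kernel of $[\mathbf O_T;\mathbf E_{\mathrm P}^\top]$.
2. Use rank–nullity to turn this into a comparison of two ranks.
3. Characterize each rank as the size of a largest nonzero minor.
4. Discard the zero sets of two such minors.

Our proof keeps the first step and the fact that polynomial zero sets are null. It replaces steps 2 and 3, and the theory of dimension and determinants behind them, by solving one equation for one unknown. The rank route is also short once that theory is granted, so the gain lies in how much less has to be known and checked.

Elimination with parameters is itself classical, and the idea of recording the pivots that must not vanish comes from that literature; see Sit [7] and Corless et al. [8]. Lemma 2 below is the generic branch of that procedure. Our contribution is the observation that this branch, applied to (3), is the whole proof of the privacy theorem.

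## 3 Initial-Value Privacy of General Linear Systems

We first record the two results of [1] that treat the initial state as a whole. Neither is needed for the main theorem.

**Proposition 1.** *Let $T\ge n-1$. System (1) preserves intrinsic initial-value privacy if and only if $\operatorname{rank}\mathbf O<n$.*

Now let $\mathcal M^N(\mathbf x_0)$ collect the outputs of $N$ independent runs from $\mathbf x_0$. The system is *$(\epsilon,\delta)$-differentially private under $d$-adjacency* if

$$
\mathbb P(\mathcal M^N(\mathbf x_0)\in R)\le e^\epsilon\,\mathbb P(\mathcal M^N(\mathbf x_0')\in R)+\delta
$$

for all measurable $R$ and all $\|\mathbf x_0-\mathbf x_0'\|\le d$. Let $\beta$ be the number that a standard normal variable exceeds with probability $\delta$, and put $\kappa=(\beta+\sqrt{\beta^2+2\epsilon})/(2\epsilon)$.

**Theorem 1.** *Let $\mathbf C\ne0$, $d>0$, $\epsilon>0$ and $0<\delta<1/2$. Suppose the noises are jointly Gaussian, and let $\Sigma$ be the covariance of $\mathbf z$ in (2). If*

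$$
\sigma_m(\Sigma)\ge d^2N\|\mathbf O_T\|^2\kappa^2,
$$

*then system (1) is $(\epsilon,\delta)$-differentially private under $d$-adjacency.*

## 4 Intrinsic Initial-Value Privacy of Networked Linear Systems

### 4.1 Privacy under fixed weights

Put $l=|\mathrm P|$, $\bar{\mathrm P}=\mathrm V\setminus\mathrm P$ and $\mathrm J=\bar{\mathrm P}\setminus\{i\}$. For $\mathrm S\subset\mathrm V$, write $r(\mathrm S)=\operatorname{rank}(\mathbf O\mathbf E_{\mathrm S})$.

**Theorem 2.** *Let $T\ge n-1$ and $i\notin\mathrm P$. For any fixed configuration, the following are equivalent:*

- *a) node $i$ is private with respect to $\mathrm P$;*
- *b) $r(\bar{\mathrm P})=r(\mathrm J)$;*
- *c) $\operatorname{rank}[\mathbf O;\mathbf E_{\mathrm P}^\top;\mathbf e_i^\top]=\operatorname{rank}[\mathbf O;\mathbf E_{\mathrm P}^\top]+1$.*

**Definition 2.** The *network privacy index* $\mathbf I_{rp}$ is the largest $l$ such that every public set of size $l$ leaves some node private. It is $-1$ if there is no such $l$.

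**Proposition 2.** *If $T\ge n-1$, then $\mathbf I_{rp}=n-\operatorname{rank}\mathbf O-1$.*

### 4.2 Generic privacy

We now state the main theorem. Its proof does not use any of the preceding results.

**Theorem 3.** *Fix a network structure with $q\ge1$ edges, a horizon $T\ge0$, a set $\mathrm P\subset\mathrm V$ and a node $i\in\mathrm V$. For system (1), exactly one of the following holds:*

- *(i) node $i$ is private with respect to $\mathrm P$ for almost all configurations;*
- *(ii) node $i$ fails to be private with respect to $\mathrm P$ for almost all configurations.*

*In either case, the exceptional configurations lie in the zero set of one nonzero polynomial.*

**Remark 1.** The proof uses the network only through the polynomial dependence of $\mathbf O_T$ on $\theta$. It therefore also covers symmetric or Laplacian weights, with $\theta$ the vector of free weights. It covers time-varying networks too, with $\theta$ collecting the weights at all times up to $T$.

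The last two results identify the generic answer. Let $\rho(\mathrm S)$ be the maximum of $r(\mathrm S)$ over all configurations, and consider the conditions

- (C1) $\operatorname{rank}\big([\mathbf O;\mathbf e_i^\top]\mathbf E_{\bar{\mathrm P}}\big)=\rho(\bar{\mathrm P})+1$;
- (C2) $r(\mathrm J)=\rho(\bar{\mathrm P})$;
- (C3) $\operatorname{rank}[\mathbf O;\mathbf E_{\mathrm P}^\top;\mathbf e_i^\top]=\rho(\bar{\mathrm P})+l+1$.

**Theorem 4.** *Let $T\ge n-1$ and $i\notin\mathrm P$. If some configuration satisfies one of (C1)–(C3), then case (i) of Theorem 3 holds. Conversely, in case (i), a configuration drawn uniformly from $[0,1]^q$ satisfies all three conditions with probability one.*

**Theorem 5.** *If $T\ge n-1$, then $\mathbf I_{rp}=n-\rho(\mathrm V)-1$ for almost all configurations.*

## 5 Conclusions

The intrinsic privacy of a node is the solvability of a linear system whose coefficients are polynomials in the edge weights. Each elimination step preserves solvability off a null set, and at the end only polynomial conditions on the weights remain. This proves the genericity theorem of [1]. The argument does not give a graph-theoretic test for which of the two cases occurs, a question raised in [1].

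## Appendix A. Proof of Theorem 3

**Lemma 1.** *Two initial states are indistinguishable if and only if $\mathbf O_T\mathbf x_0=\mathbf O_T\mathbf x_0'$. Consequently, node $i$ is private if and only if (3) is solvable.*

*Proof.* By (2), the distribution of $\mathbf Y_T$ is determined by $\mathbf O_T\mathbf x_0$ and has this vector as its mean. This proves the first claim. If $\boldsymbol\eta$ solves (3), then $\mathbf x_0'=\mathbf x_0+\boldsymbol\eta$ meets Definition 1. Conversely, if $\mathbf x_0'$ meets Definition 1 for $\mathbf x_0=0$, then $\mathbf x_0'/x'_{i,0}$ solves (3). ∎

**Lemma 2.** *Consider finitely many linear equations in $k$ real unknowns, whose coefficients and constant terms are polynomials in $\theta$. There is a nonzero polynomial $p$ such that the system is solvable either for every $\theta$ with $p(\theta)\neq0$ or for no such $\theta$.*

*Proof.* We use induction on $k$. If $k=0$, the equations have the form $b_j(\theta)=0$. Take $p$ to be any nonzero polynomial among the $b_j$, or $p=1$ if there is none.

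For $k\ge1$, write the equations as $a_ju+L_j=0$, where $u$ is the last unknown and the $L_j$ do not involve $u$. If every $a_j$ is the zero polynomial, drop $u$ and apply the induction hypothesis. Otherwise, say $a_1$ is a nonzero polynomial. Wherever $a_1(\theta)\ne0$, the first equation says $u=-L_1/a_1$, so the system is solvable exactly when

$$
a_1L_j-a_jL_1=0\qquad(j\ge2)
$$

is solvable. This system has polynomial coefficients and $k-1$ unknowns, so the induction hypothesis supplies a polynomial $p'$ for it. Take $p=a_1p'$. ∎

**Lemma 3.** *The zero set of a nonzero polynomial on $\mathbb R^q$ is null.*

*Proof.* For $q=1$ the set is finite. For $q>1$, expand the polynomial in its last variable. By induction, some coefficient is nonzero for almost all values of the other variables. For each such value there are finitely many roots in the last variable, and Fubini's theorem gives the claim. ∎

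*Proof of Theorem 3.* Apply Lemma 2 to (3). By Lemma 1, node $i$ is private either at every configuration with $p(\theta)\ne0$ or at none of them. By Lemma 3, these are almost all configurations. The two cases exclude each other because $\mathbb R^q$ is not null. ∎

## Appendix B. Proofs of Theorem 2 and Propositions 1 and 2

For $T\ge n-1$, the Cayley–Hamilton theorem gives $\ker\mathbf O_T=\ker\mathbf O$. Proposition 1 now follows from the first claim of Lemma 1.

*Proof of Theorem 2.* With $\mathbf O$ in place of $\mathbf O_T$, solvability of (3) says that column $i$ of $\mathbf O$ is a combination of the columns indexed by $\mathrm J$. By Lemma 1, a) is thus equivalent to b). Using unit rows to clear their columns gives

$$
\begin{aligned}
\operatorname{rank}[\mathbf O;\mathbf E_{\mathrm P}^\top]&=l+r(\bar{\mathrm P}),\\
\operatorname{rank}[\mathbf O;\mathbf E_{\mathrm P}^\top;\mathbf e_i^\top]&=l+1+r(\mathrm J),\\
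\operatorname{rank}\big([\mathbf O;\mathbf e_i^\top]\mathbf E_{\bar{\mathrm P}}\big)&=1+r(\mathrm J).
\end{aligned} \tag{4}
$$

The first two identities show that b) is equivalent to c). ∎

*Proof of Proposition 2.* By Theorem 2, some node is private exactly when the $n-l$ columns of $\mathbf O$ indexed by $\bar{\mathrm P}$ are linearly dependent. Every choice of $n-l$ columns is dependent exactly when $n-l>\operatorname{rank}\mathbf O$. ∎

## Appendix C. Proofs of Theorems 4 and 5

**Lemma 4.** *For each $\mathrm S\subset\mathrm V$, we have $r(\mathrm S)=\rho(\mathrm S)$ for almost all configurations.*

*Proof.* The rank counts the columns that are not combinations of earlier columns. For each column this is a solvability question as in Lemma 2. By Lemma 3, $r(\mathrm S)$ is therefore constant off a null set. Independent vectors stay independent under small perturbations, so the maximum $\rho(\mathrm S)$ is attained on a nonempty open set. Such a set is not null, so the constant is $\rho(\mathrm S)$. ∎

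*Proof of Theorem 4.* By (4), each of (C1)–(C3) says that $r(\mathrm J)=\rho(\bar{\mathrm P})$. By Theorem 2 and Lemma 4, case (i) holds exactly when $\rho(\mathrm J)=\rho(\bar{\mathrm P})$. Since $r(\mathrm J)\le\rho(\mathrm J)\le\rho(\bar{\mathrm P})$, a single configuration satisfying (C2) forces this equality. Conversely, the equality and Lemma 4 give (C2) for almost all configurations. ∎

*Proof of Theorem 5.* Combine Proposition 2 with Lemma 4 for $\mathrm S=\mathrm V$. ∎

## Appendix D. Proof of Theorem 1

We follow the Gaussian mechanism argument of Le Ny and Pappas [9], on which [1] also relies. The hypotheses make $\Sigma$ positive definite. Fix $\|\mathbf x_0-\mathbf x_0'\|\le d$, and apply the invertible map $\mathbf Y\mapsto\Sigma^{-1/2}(\mathbf Y-\mathbf O_T\mathbf x_0)$ to each run. The two output distributions become $\mu=\mathcal N(0,\mathbf I)$ and $\mu'=\mathcal N(\mathbf h,\mathbf I)$, where

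$$
\|\mathbf h\|^2=N\|\Sigma^{-1/2}\mathbf O_T(\mathbf x_0'-\mathbf x_0)\|^2\le\kappa^{-2}.
$$

The set $B=\{\mathbf u:-\mathbf h^\top\mathbf u>\beta\|\mathbf h\|\}$ satisfies $\mu(B)\le\delta$. Since $\beta>0$, outside $B$ we have

$$
\log\frac{d\mu}{d\mu'}(\mathbf u)=\frac{\|\mathbf h\|^2}{2}-\mathbf h^\top\mathbf u\le\frac1{2\kappa^2}+\frac\beta\kappa=\epsilon .
$$

Hence $\mu(R)\le\mu(R\setminus B)+\delta\le e^\epsilon\mu'(R)+\delta$ for every measurable $R$. ∎
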